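\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cis}{cis}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathbf e}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Ve}{\mathcal V_\eps}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A sharp two-thirds threshold for the Bidomain limit of the cardiac cell-by-cell model in sparsely damaged tissue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The macroscopic limits of the cardiac cell-by-cell model are studied for a three-dimensional periodic array of mirror-symmetric cells in which a vanishing fraction of the gap junctions and extracellular passages is closed, in an arbitrary pattern. Let $B$ be the Bidomain operator of the undamaged tissue. It is proved that every self-adjoint operator $A$ with $0\le A\le\frac23B$, local or not, is the macroscopic diffusion operator of some sequence of such tissues, for all globally Lipschitz ionic models at once. Conversely, if a sequence of such tissues has a macroscopic operator $A$, and $A\ge\theta B$ for some $\theta>\frac23$, then $A$ is a Bidomain operator with measurable conductivity tensors bounded by the healthy ones. The constant $\frac23$ cannot be improved in either statement. It is the same for all admissible cell shapes, conductivities and anisotropy ratios.
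\end{abstract}

\section{Introduction}

This work determines how much conduction a sparsely damaged cardiac tissue can lose before the Bidomain model may cease to be its macroscopic description. Cell-by-cell or EMI models \cite{tveito} resolve each myocyte, and they require specialized solvers, such as the BDDC preconditioners of Huynh, Chegini, Pavarino, Weiser and Scacchi \cite{huynh} and their three-dimensional version \cite{goebel}. A reason given in \cite{huynh} for accepting this cost is that the Bidomain model presupposes uniformly connected cells, while damaged tissue lacks this property. Two questions follow. When does damage merely change the Bidomain conductivities? When it does more, which macroscopic equations can appear?

For periodic tissue, the Bidomain model was derived formally in \cite{neu} and rigorously in \cite{pennacchio,collin,grandelius}, among others. A tridomain limit with dynamic gap junctions is obtained in \cite{bader}, a multidomain limit for random nerve bundles in \cite{pettersson}, and the Bidomain limit of a network model in \cite{oyarzun}. These works prescribe a regular microstructure and compute its limit. Space-fractional equations have been proposed for heterogeneous myocardium on phenomenological grounds \cite{bueno}. We know of no earlier description of the limits produced by arbitrary patterns of damage.

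We start from a three-dimensional periodic tissue of mirror-symmetric cells, with Bidomain operator $B$. A vanishing fraction of its gap junctions may be closed, and a vanishing fraction of its extracellular passages may be blocked by insulating septa. We ask for which self-adjoint operators $A$ the transmembrane voltage can converge strongly to the solution of
\begin{equation}\label{eq:macro}
C_m\partial_tv+Av+I_{\rm ion}(v,w)=0,\qquad \partial_tw=R(v,w),
\end{equation}
for all globally Lipschitz $I_{\rm ion}$ and $R$. Necessarily $0\le A\le B$, and we prove the following.
\begin{itemize}
\item Every $A$ with $0\le A\le\frac23B$ occurs (Theorem~\ref{thm:universal}). In this range no trace of a differential equation need survive.
\item An operator with $A\ge\theta B$ for some $\theta>\frac23$ occurs if and only if it is a Bidomain operator whose tensors are bounded by the healthy ones (Theorem~\ref{thm:rigid}). Here the uniform connectivity of the tissue is not assumed. The compactness that it would provide is deduced from the macroscopic inequality.
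\end{itemize}
Both statements are sharp (Corollary~\ref{cor:sharp}), for the same reason. Insulating walls can split the tissue into many interleaved copies, which lie at different potentials but have the same transmembrane voltage. If their intracellular and extracellular parts are joined with different shifts, the copies act as ideal transformers, from which arbitrary operators can be built. Such a splitting costs one third of the conductivity, and we show that no splitting costs less.

The closest results in spirit are those of Camar-Eddine and Seppecher. At unbounded contrast, the limits of three-dimensional scalar conduction are Dirichlet forms \cite{ces1}, whereas those of elasticity are all objective nonnegative quadratic forms \cite{ces2}. In our setting the potentials are scalar and the conductivities are fixed. The number $\frac23$ is known in the theory of composites, from Schulgasser's laminates \cite{schulgasser} and from Bergman's cross-property bound for two complementary phases \cite{bergman,torquato}. We use the former directly, and our corrector estimate is of the same type as the latter. The transformer construction, the power balance of Section~\ref{sec:compact} and the resulting threshold appear to be new.

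Section~\ref{sec:model} introduces the model and the notion of limit, and Section~\ref{sec:technical} collects technical results. The construction is carried out in Section~\ref{sec:universal} and the converse is proved in Section~\ref{sec:rigid}. Sharpness and examples are in Section~\ref{sec:examples}, followed by conclusions.

\section{The cell-by-cell model}\label{sec:model}

Let $\Omega=Y=(0,1)^3$. The cube $Y$ is divided by a membrane $\Gamma$ into a cell $Y_i$ and an extracellular part $Y_e$. We assume throughout that:
\begin{itemize}
\item $Y_i$ and $Y_e$ are connected Lipschitz polyhedra, invariant under the reflections $y_j\mapsto1-y_j$, $j=1,2,3$;
\item each $Y_\alpha$, $\alpha\in\{i,e\}$, touches each face $\{y_j=0\}$ in a set with nonempty relative interior $S_{\alpha,j}$;
\item the periodic repetition of $Y_e$ is a Lipschitz set.
\end{itemize}
An example of $Y_i$ is the union of three orthogonal bars through the center.

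For $1/\eps\in\mathbb N$ we tile $\Omega$ by $\eps^{-3}$ scaled copies of $Y$. We denote by $\Gamma^m_\eps$ the union of the membranes, and by $\Gamma^g_\eps$ the union of the contacts between cells, the gap junctions. Each interior face of the tiling is declared \emph{open} or \emph{closed}, separately for each phase $\alpha$. A closed intracellular face is a junction of zero conductance. A closed extracellular face is an insulating septum. A sequence of tissues with $\eps\to0$ is \emph{sparsely damaged} if it has $o(\eps^{-3})$ closed faces.

We take the equations of \cite{huynh}, with the septa added, in the usual homogenization scaling:
\begin{equation}\label{eq:emi}
\begin{cases}
-\dive(\sigma_\alpha\nabla u_\alpha)=0&\text{in phase }\alpha,\\[2pt]
-n\cdot\sigma\nabla u=\frac{\eps}{|\Gamma|}\big(C_m\partial_tv+I_{\rm ion}(v,w)\big),\quad\partial_tw=R(v,w)&\text{on }\Gamma^m_\eps,\\[2pt]
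-n\cdot\sigma\nabla u=\frac{\eps}{|\Gamma|}C_m\partial_tv+\frac G\eps\,1_{\rm open}\,v&\text{on }\Gamma^g_\eps,\\[2pt]
n\cdot\sigma\nabla u=0&\text{on }\partial\Omega\text{ and on the septa}.
\end{cases}
\end{equation}
Here $v=[u]$ is the jump of the potential, equal to $u_i-u_e$ on $\Gamma^m_\eps$. The normal $n$ points away from the side counted positively, and the normal current is continuous. The constants $\sigma_i,\sigma_e,C_m,G$ are positive and fixed.

\subsection{Weak formulation}

Let $\Ve$ be the space of pairs $u=(u_i,u_e)$ that are $H^1$ on each copy of $Y_\alpha$, with $u_e$ continuous across the open extracellular faces. We write $\dd u_\alpha$ for the field equal to $\sqrt{\sigma_\alpha}\nabla u_\alpha$ in phase $\alpha$ and, if $\alpha=i$, to $\sqrt{G/\eps}\,[u_i]$ on the open junctions. Integrals of such fields include the surface part. The dissipated energy is
\[
D_\eps(u)=D^i_\eps(u_i)+D^e_\eps(u_e),\qquad D^\alpha_\eps(u_\alpha)=\int|\dd u_\alpha|^2 .
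\]
A quadratic form and its bilinear form are denoted by the same letter. A function that multiplies a field on a junction stands for the mean of its two traces. With this convention
\begin{equation}\label{eq:leibniz}
\dd(u\phi)=u\,\dd\phi+\phi\,\dd u,\qquad|\dd\Phi(u)|\le\operatorname{Lip}(\Phi)\,|\dd u| .
\end{equation}

Let $H_\eps=L^2(\Gamma^m_\eps\cup\Gamma^g_\eps;\eps|\Gamma|^{-1}dS)$, with norm $\|\cdot\|_\eps$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. The form
\[
a_\eps(v)=\inf\{D_\eps(u):u\in\Ve,\ [u]=v\}
\]
is densely defined on $H_\eps$. It is closed, because $D_\eps(u)+\|[u]\|_\eps^2$ is coercive on $\Ve$ modulo its finite-dimensional kernel. If $A_\eps$ is the associated self-adjoint operator, \eqref{eq:emi} takes the form \eqref{eq:macro} with $A_\eps$ in place of $A$, and with the ionic terms acting on $\Gamma^m_\eps$ only.

For $f\in L^2(\Omega)$, let $J_\eps f\in H_\eps$ vanish on $\Gamma_\eps^g$ and be equal, on each membrane, to the mean of $f$ over the surrounding cube. Then $\|J_\eps f\|_\eps\le\|f\|$ and $\|J_\eps f\|_\eps\to\|f\|$. We write $v_\eps\to v$ if $\|v_\eps-J_\eps v\|_\eps\to0$. We write $v_\eps\wto v$ if $\|v_\eps\|_\eps$ is bounded and $(v_\eps,J_\eps f)_\eps\to(v,f)$ for all $f$.

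\subsection{Time discretization and macroscopic limits}

Before space discretization, an implicit-explicit time step of length $\tau$, with the junction current taken implicitly, minimizes a quadratic functional. For $\lambda=C_m/\tau$ and datum $J_\eps f$, its minimum is
\[
E_\eps(\lambda,f)=\min_{u\in\Ve}\big\{D_\eps(u)+\lambda\|[u]-J_\eps f\|_\eps^2\big\}.
\]
For a nonnegative self-adjoint operator $A$ on the real space $L^2(\Omega)$, with form $a$, we set similarly $E_A(\lambda,f)=\min_v\{a(v)+\lambda\|v-f\|^2\}$. Forms are $+\infty$ outside their domains, and inequalities between operators are inequalities between their forms.

\begin{definition}
The operator $A$ is the \emph{macroscopic limit} of a sequence of tissues if $(A_\eps+\lambda)^{-1}J_\eps f\to(A+\lambda)^{-1}f$ for all $\lambda>0$ and $f\in L^2(\Omega)$. It is \emph{attainable} if it is the macroscopic limit of a sparsely damaged sequence.
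\end{definition}

Lemma~\ref{lem:limit} shows that this is the same as convergence of the dynamics to \eqref{eq:macro}.

\subsection{Bidomain operators}

By a \emph{tensor field} we mean a measurable, symmetric, bounded and uniformly positive definite matrix field. We abbreviate $K[\xi]=K\xi\cdot\xi$.

\begin{definition}
The \emph{Bidomain operator} with tensor fields $K_i,K_e$ is the operator on $L^2(\Omega)$ with form
\[
v\mapsto\min\Big\{\int_\Omega K_i[\nabla U_i]+K_e[\nabla U_e]:\ U_i,U_e\in H^1(\Omega),\ U_i-U_e=v\Big\}.
\]
\end{definition}

With this operator, \eqref{eq:macro} is the insulated Bidomain system. The form is equivalent to $\|\nabla v\|^2$. On the space $L^2_0$ of functions with zero mean, the inverse of the operator is the sum of the Neumann solution operators of $-\dive K_i\nabla$ and $-\dive K_e\nabla$.

A \emph{periodic medium} $(Y_*,S_j,\sigma,G_*)$ consists of a connected Lipschitz polyhedron $Y_*\subset Y$, nonempty relatively open sets $S_j\subset\{y_j=0\}$ with $S_j,\,S_j+\ee_j\subset\partial Y_*$, a positive definite matrix $\sigma$, and $G_*\in(0,\infty]$. Its effective tensor is given by
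\begin{equation}\label{eq:cell}
K[\xi]=\min_{\chi\in H^1(Y_*)}\Big\{\int_{Y_*}\sigma[\xi+\nabla\chi]+G_*\sum_j\int_{S_j}|\chi(y+\ee_j)-\chi(y)|^2\Big\},
\end{equation}
where $G_*=\infty$ means that the differences must vanish. This tensor is positive definite. Minimizers for $\xi=\ee_1,\ee_2,\ee_3$ are called correctors.

The healthy tensors $M_i$ and $M_e$ are those of $(Y_i,S_{i,j},\sigma_iI,G)$ and $(Y_e,S_{e,j},\sigma_eI,\infty)$. They are diagonal, by the mirror symmetry. We denote their Bidomain operator by $B$ and its form by $b$.

\section{Technical results}\label{sec:technical}

\begin{lemma}\label{lem:limit}
For a sequence of tissues, the following are equivalent.
\begin{itemize}
\item[(a)] $A$ is the macroscopic limit.
\item[(b)] $E_\eps\to E_A$ pointwise.
\item[(c)] For all globally Lipschitz $I_{\rm ion},R$ and all $v_0,w_0\in L^2$, the mild solution of \eqref{eq:emi} with data $J_\eps v_0,J_\eps w_0$ converges to that of \eqref{eq:macro}, uniformly on bounded time intervals.
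\end{itemize}
In this case
\begin{equation}\label{eq:liminf}
[u^\eps]\wto v\quad\Longrightarrow\quad a(v)\le\liminf D_\eps(u^\eps).
\end{equation}
\end{lemma}

\begin{proof}
Put $R_\eps=(A_\eps+\lambda)^{-1}$ and $R_0=(A+\lambda)^{-1}$. The identity $E_\eps=\lambda\|J_\eps f\|^2_\eps-\lambda^2(R_\eps J_\eps f,J_\eps f)_\eps$ shows that (a) implies (b).

Under (b), the convex functions $\lambda\mapsto(R_\eps J_\eps f,J_\eps f)_\eps$ converge to $(R_0f,f)$. So do their derivatives, which gives $\|R_\eps J_\eps f\|_\eps\to\|R_0f\|$. By polarization, $(R_\eps J_\eps f,J_\eps R_0f)_\eps\to\|R_0f\|^2$, and (a) follows.

By Trotter's theorem \cite{trotter}, (a) is equivalent to $e^{-tA_\eps}J_\eps f\to e^{-tA}f$, locally uniformly in $t\geq0$. This is (c) without ionic terms. For Lipschitz $\Phi$, the difference $\Phi(J_\eps v,J_\eps w)-J_\eps\Phi(v,w)$ tends to zero in norm on $\Gamma_\eps^m$. Duhamel's formula and Gronwall's lemma then give (c) in general.

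Finally, let $y=R_0f$ and $y_\eps=R_\eps J_\eps f$, so that $A_\eps y_\eps\to Ay$. Then
\[
D_\eps(u^\eps)\ge2(A_\eps y_\eps,[u^\eps])_\eps-a_\eps(y_\eps)\to2(Ay,v)-a(y).
\]
The supremum of the right-hand side over the domain of $A$ is $a(v)$.
\end{proof}

For a function $u$ in phase $\alpha$, let $\bar u\in L^2(\Omega)$ be equal, on each cube, to the mean of $u$ over the copy $Y'$ of $Y_\alpha$ in that cube. The Poincar\'e and trace inequalities on $Y_\alpha$ give
\begin{equation}\label{eq:poincare}
\sum_{Y'}\Big(\|u-\bar u\|^2_{L^2(Y')}+\eps\|u-\bar u\|^2_{L^2(\partial Y')}\Big)+\eps^3\sum_{\text{open faces}}|\bar u^+-\bar u^-|^2\le C\eps^2D^\alpha_\eps(u).
\end{equation}
For sequences of bounded energy, averaging therefore commutes with Lipschitz functions, up to $o(1)$ in $L^2$. Moreover, in a sparsely damaged sequence,
\begin{equation}\label{eq:jump}
D_\eps(u)\le C\ \text{ and }\ |\bar u_i|^2\text{ equi-integrable}\quad\Longrightarrow\quad\big\|[u]-J_\eps(\bar u_i-\bar u_e)\big\|_\eps\to0 .
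\end{equation}
On the membranes and the open junctions this follows from \eqref{eq:poincare} alone. The closed junctions contribute to the squared norm at most $o(1)$ plus $C\int|\bar u_i|^2$ over the adjacent cubes, whose total volume tends to zero.

The next lemma is standard periodic homogenization. We include the short proof by unfolding \cite{unfolding}.

\begin{lemma}\label{lem:periodic}
Tile a box $Q$ by a periodic medium at scale $\delta$, with all contacts open. Let $D_\delta$ be the energy, with contact conductance $G_*/\delta$, and let $K$ be the tensor \eqref{eq:cell}.
\begin{itemize}
\item[(i)] If $D_\delta(u_\delta)$ and $\int_Q\bar u_\delta$ are bounded, then along a subsequence $\bar u_\delta\to U$ in $L^2(Q)$, with $U\in H^1(Q)$ and $\int_QK[\nabla U]\le\liminf D_\delta(u_\delta)$.
\item[(ii)] For each $U\in H^1(Q)$ there are $u_\delta$, equal to $U$ within distance $2\delta$ of $\partial Q$, with $\bar u_\delta\to U$ in $L^2(Q)$ and $D_\delta(u_\delta)\to\int_QK[\nabla U]$.
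\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:poincare}, the difference quotients $\partial^\delta_j\bar u_\delta$ are bounded in $L^2$. This gives compactness and $U\in H^1(Q)$. The functions
\[
z_\delta(x,y)=\delta^{-1}\big(u_\delta(\delta\lfloor x/\delta\rfloor+\delta y)-\bar u_\delta(x)\big)
\]
have a weak limit $z$ in $L^2(Q;H^1(Y_*))$. The jump across a contact, divided by $\delta$, is
\[
\partial_j^\delta\bar u_\delta+z_\delta(x+\delta\ee_j,y)-z_\delta(x,y+\ee_j)\ \wto\ \partial_jU+z(x,y)-z(x,y+\ee_j).
\]
Now use weak lower semicontinuity and \eqref{eq:cell} with $\chi=z-\nabla U\cdot y$.

(ii) Let $\chi$ be the vector of correctors and $\psi\in C_c^\infty(Q)^3$. The energy of $U+\delta\chi(x/\delta)\cdot\psi$ converges as $\delta\to0$, and its limit tends to $\int_QK[\nabla U]$ as $\psi\to\nabla U$ in $L^2$. Take a diagonal sequence.
\end{proof}

We also use the following classical facts on $H$-convergence of tensor fields with common ellipticity bounds \cite{dalmaso,tartar}. It is local and metrizable, and it is implied by convergence almost everywhere. It is equivalent to $\Gamma$-convergence in $L^2$ of the integrals $\int K[\nabla U]$, and recovery sequences can be given the boundary values of their limit. Fine layers of $K$ and $K'$, with unit normal $n$ and fractions $1-t$ and $t$, $H$-converge to the tensor
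\begin{equation}\label{eq:laminate}
\xi\mapsto\min_{s\in\R}\Big\{(1-t)K\big[\xi-\tfrac s{1-t}n\big]+tK'\big[\xi+\tfrac stn\big]\Big\}.
\end{equation}
If $Kn=K'n$, this is the arithmetic mean $(1-t)K+tK'$.

\section{Attainable operators below the threshold}\label{sec:universal}

Let $\Cl$ be the set of pointwise limits of $E_\eps$ along sparsely damaged sequences. By Lemma~\ref{lem:limit}, $A$ is attainable if and only if $E_A\in\Cl$.

The functions $E_\eps$ are quadratic in $f$, concave in $\lambda$, and lie between $0$ and $\lambda\|f\|^2$. They are therefore locally equicontinuous. By a diagonal argument on a countable dense set, a continuous function belongs to $\Cl$ as soon as elements of $\Cl$ approximate it on every finite set of pairs $(\lambda,f)$. We may thus enlarge the known part of $\Cl$ one limit at a time.

\subsection{Sheet models}

A \emph{sheet model} consists of:
\begin{itemize}
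\item a uniform grid of cubes $Q$ in $\Omega$, with oriented interior faces, and a finite set $P$ of labels;
\item for each phase and each interior face, a one-to-one matching between some labels on its $+$ side and some labels on its $-$ side;
\item tensor fields $K_{\alpha,p}$, for $\alpha\in\{i,e\}$ and $p\in P$.
\end{itemize}
Its energy is
\begin{equation}\label{eq:sheet}
E(\lambda,f)=\min\frac1{|P|}\sum_{p\in P}\Big\{\sum_\alpha\int_\Omega K_{\alpha,p}[\nabla U_{\alpha,p}]+\lambda\|U_{i,p}-U_{e,p}-f\|^2\Big\}.
\end{equation}
The functions $U_{\alpha,p}$ are $H^1$ on each cube, gradients are taken cube by cube, and $U^+_{\alpha,p}=U^-_{\alpha,p'}$ on a face where $p$ is matched to $p'$ in phase $\alpha$. Refining the grid, with identity matchings on the new faces, does not change the model.

Form the graph with vertices $(\alpha,p,Q)$, whose edges are the matchings and the pairs $\{(i,p,Q),(e,p,Q)\}$. The functional controls the difference of the mean values at the two ends of each edge. It is also unchanged when a constant is added on a connected component. In any limit where the graph is fixed, we may therefore assume that minimizers have bounded means on all cubes. We do so without further comment.

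A \emph{cracked model} is a sheet model with one label and $K_\alpha=M_\alpha$. Its faces are called open where matched, and closed otherwise.

\begin{lemma}\label{lem:sheets}
The energy of a sheet model belongs to $\Cl$ in each of the following cases.
\begin{itemize}
\item[(a)] It is a cracked model.
\item[(b)] On each cube $Q$, the tensor $K_{\alpha,p}/|P|$ is the effective tensor of a periodic medium $(Y_p,S_{\alpha,p,j},M_\alpha,\infty)$. The sets $Y_p$ have equal volumes and partition $Y$. All these sets, which may depend on $Q$, are made of cubes and squares of a finite uniform subdivision of $Y$.
\item[(c)] Its tensors are $H$-limits of those of sheet models with the same matchings and with energies in $\Cl$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\eps$ divide the grid size, and close the $O(\eps^{-2})$ faces of the tissue that lie in closed grid faces. For the upper bound, use Lemma~\ref{lem:periodic}(ii) in each cube, together with \eqref{eq:jump}. For the lower bound, discard the junction part of $\|\cdot\|_\eps$. Then apply Lemma~\ref{lem:periodic}(i) in each cube, and in each union of two cubes joined by an open face. The latter yields the matching of the traces.

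(b) We approximate by cracked models. Tile each $Q$ by blocks of side $\delta$, and call the union of the blocks not touching $\partial Q$ the core of $Q$. Subdivide all blocks by a fixed, sufficiently large factor. In phase $\alpha$, open those fine faces that are interior to a copy of some $Y_p$ in a core, or that lie in a copy of $S_{\alpha,p,j}$ between two core blocks. Each core now contains $|P|$ mutually insulated periodic networks.

Two facing blocks of neighboring cores are separated by a $\delta\times\delta\times2\delta$ box. For each matched pair $p,p'$, join the two networks by a chain of fine cubes in this box, and open the faces along the chain. In three dimensions, finitely many pairs of distinct boundary points of a box can be joined by disjoint arcs. Hence the chains of one phase can be taken disjoint. We use the same pattern for every $\delta$, and close all remaining faces.

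For the upper bound, use Lemma~\ref{lem:periodic}(ii) on the networks. On a chain, use the $H^1$ function obtained by gluing $U_{\alpha,p}$ to $U_{\alpha,p'}$. On the isolated fine cubes use zero. Outside the cores, the functional is bounded by the integral of a fixed integrable function over a set of volume $O(\delta)$.

For the lower bound, use Lemma~\ref{lem:periodic}(i) in the cores. The Poincar\'e inequality on a chain and its two end pieces extends the difference estimate in \eqref{eq:poincare} across the gap. The block averages of two matched networks thus converge to a function that is $H^1$ across the face. In both bounds the last term of \eqref{eq:sheet} has the stated weight, since the networks of the two phases occupy the same sets and $|Y_p|=1/|P|$.

(c) Apply $\Gamma$-convergence in each cube. The matching conditions pass to weak $H^1$ limits, and they are preserved by recovery sequences with fixed boundary values.
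\end{proof}

The proof of (a), with no closed faces, shows that $B$ is the limit of the healthy tissue. One label is enough to produce all weaker Bidomain operators.

\begin{lemma}\label{lem:weaker}
Every Bidomain operator with $K_\alpha(x)\le M_\alpha$ almost everywhere is attainable.
\end{lemma}

\begin{proof}
Take one label, with all faces matched, and $Y_p=Y$ in Lemma~\ref{lem:sheets}(b). Whole faces as contacts give $M_\alpha$. Small square windows of side $\eta$ give tensors $K^\eta$, which tend to zero because points have zero capacity. These choices can be made independently in each phase and each cube.

By Lemma~\ref{lem:sheets}(c) we may then form laminates. Any normal $n$ is allowed, since oblique layers are almost everywhere limits of fields that are constant on grid cubes. Take $K'=K^\eta$ and $t=rK^\eta[n]$ in \eqref{eq:laminate}, with $r>0$. As $\eta\to0$ we obtain $\min_s\{K[\xi-sn]+s^2/r\}$, which is the tensor $(K^{-1}+r\,n\otimes n)^{-1}$. At most three such steps lead from $M_\alpha$ to any constant positive definite tensor below $M_\alpha$. Measurable fields follow by piecewise constant approximation.
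\end{proof}

With several labels, two thirds of the conductivity can be retained, whatever the matchings are.

\begin{lemma}\label{lem:twothirds}
Every sheet model with $|P|\ge2$ and $K_{\alpha,p}=\frac23M_\alpha$ has its energy $E$ in $\Cl$.
\end{lemma}

\begin{proof}
Put $T^j_\beta=I-(1-\beta)\ee_j\otimes\ee_j$. Divide $Y$ into $|P|$ equal slabs normal to $\ee_j$. Choose $|P|$ separated columns parallel to $\ee_j$, away from the lateral faces, with square sections of small rational side $\eta$. Let $Y_p$ be slab $p$ together with column $p$, with the other columns removed. The contacts are the lateral sides of the slab and the ends of the column. The sets $Y_p$ satisfy the hypotheses of Lemma~\ref{lem:sheets}(b). Let $K^j_{\alpha,p}$ be $|P|$ times their effective tensors. Then
\[
(1-|P|\eta)M_\alpha T_0^j\le K^j_{\alpha,p}\le M_\alpha T_0^j+C\eta^2\,\ee_j\otimes\ee_j .
\]
For the lower bound, recall that $M_\alpha$ is diagonal, and integrate along the lines of the slab that are parallel to $\ee_l$, $l\ne j$, and miss all columns. For the upper bound, take $\chi=\xi_j(\phi(y_j)-y_j)$ in \eqref{eq:cell}, where $\phi$ is Lipschitz, constant on the slab, and $\phi(1)-\phi(0)=1$.

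Since $K^j_{\alpha,p}$ is positive definite, for each $\beta\in(0,1)$ we can fix $\eta$ and $\beta'\in(0,\beta)$ such that
\begin{equation}\label{eq:sandwich}
(1-\beta)M_\alpha T^j_{\beta'}\le K^j_{\alpha,p}\le(1+\beta)M_\alpha T^j_\beta .
\end{equation}

We now let $j$ vary in space as in Schulgasser's laminate \cite{schulgasser}. Layering $M_\alpha T^3_\beta$ and $M_\alpha T^2_\beta$ with normal $\ee_1$ and fractions $\frac23,\frac13$ gives
\[
M_\alpha\operatorname{diag}\big(1,\tfrac{2+\beta}3,\tfrac{1+2\beta}3\big).
\]
Layering $M_\alpha T^1_\beta$ and $M_\alpha T^2_\beta$ with normal $\ee_3$ and the same fractions gives $M_\alpha\operatorname{diag}(\frac{1+2\beta}3,\frac{2+\beta}3,1)$. Layering these two with normal $\ee_2$ in equal parts gives $\frac{2+\beta}3M_\alpha$. Each step is an arithmetic mean, and the geometry depends on neither $\alpha$ nor $\beta$.

There are thus functions $j_n(x)$, constant on the cubes of finer grids, along which both sides of \eqref{eq:sandwich} $H$-converge to these multiples of $M_\alpha$. The models with tensors $K_{\alpha,p}^{j_n(x)}$ have energies in $\Cl$. At each $(\lambda,f)$, the limit points of these energies lie between $(1-\beta)E$ and $(1+\beta)^2E$. Let $\beta\to0$.
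\end{proof}

\subsection{Ideal transformers}

Shifting the labels across faces ties together the potential jumps at distant places.

\begin{lemma}\label{lem:transformer}
Fix a grid with open and closed faces, and a vector $s_{\alpha,F}\in\mathbb Z^d$ for each face $F$ that is open in phase $\alpha$. Let $\mathcal G$ be the graph with vertices $(\alpha,Q)$, whose edges are the open faces and the pairs $\{(i,Q),(e,Q)\}$. Assume that $\mathcal G$ is connected. Then the function
\begin{equation}\label{eq:twisted}
\min_{z\in\R^d}\ \min_U\Big\{\frac23\sum_\alpha\int_\Omega M_\alpha[\nabla U_\alpha]+\lambda\|U_i-U_e-f\|^2:\ U_\alpha^+-U_\alpha^-=s_{\alpha,F}\cdot z\text{ on the open faces}\Big\}
\end{equation}
belongs to $\Cl$.
\end{lemma}

\begin{proof}
Take $P=\{1,\dots,L\}^d$ and $K_{\alpha,p}=\frac23M_\alpha$. On an open face, match $p$ on the $+$ side to $p+s_{\alpha,F}$ on the $-$ side whenever both lie in $P$. By Lemma~\ref{lem:twothirds}, it suffices to show that the energy of this model tends to \eqref{eq:twisted} as $L\to\infty$. The functions $U_{\alpha,p}=U_\alpha+p\cdot z$ give the upper bound, for every $L$.

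For the lower bound, write a minimizer on $Q$ as $U_{\alpha,p}=c_p(\alpha,Q)+\widetilde U_{\alpha,p}$, where $\widetilde U_{\alpha,p}$ has zero mean on $Q$. Each edge $\ell$ of $\mathcal G$ has ends $\ell^\pm$ and a shift $s_\ell$. For the edges between the phases we take $\ell^+=(i,Q)$ and $s_\ell=0$. Put
\[
\Delta_\ell(p)=c_p(\ell^+)-c_{p+s_\ell}(\ell^-)
\]
if both labels are in $P$, and $\Delta_\ell(p)=0$ otherwise. By the trace and Poincar\'e inequalities, $|P|^{-1}\sum_p\Delta_\ell(p)^2$ is bounded independently of $L$. Along a subsequence, the averages over $p$ of $\Delta_\ell(p)$ converge to numbers $\Delta_\ell$, and those of $\widetilde U_{\alpha,p}$ converge weakly in each $H^1(Q)$ to functions $\widetilde U_\alpha$. Changing $O(L^{d-1})$ labels changes these averages by $O(L^{-1/2})$. Hence $\widetilde U_\alpha^+-\widetilde U_\alpha^-=-\Delta_\ell$ on each open face $\ell$.

Let $(n_\ell)$ be an integer cycle of $\mathcal G$ with $\sum n_\ell s_\ell=0$. Since $\mathcal G$ is connected, some closed walk crosses each $\ell$ a net number $n_\ell$ of times. Follow this walk through the matchings, from any label farther than a fixed distance from the boundary of $P$. It returns to the same label, so the signed sum of the $\Delta_\ell(p)$ along it vanishes. Averaging over the initial label gives $\sum n_\ell\Delta_\ell=0$.

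These integer cycles span the real cycles with zero total shift, because the defining equations are rational. Taking orthogonal complements, we find a function $c$ on the vertices and $z\in\R^d$ with
\[
\Delta_\ell=c(\ell^+)-c(\ell^-)-s_\ell\cdot z .
\]
Then $U=\widetilde U+c$ is admissible in \eqref{eq:twisted}. Its gradients and the difference $U_i-U_e$ are the weak limits of the corresponding averages over $p$. Convexity and lower semicontinuity give the lower bound.
\end{proof}

\subsection{Realization of arbitrary operators}

\begin{theorem}\label{thm:universal}
Under the assumptions of Section~\ref{sec:model}, every self-adjoint operator $A$ on $L^2(\Omega)$ with $0\le A\le\frac23B$ is attainable.
\end{theorem}

\begin{proof}
\emph{Step 1: a finite-dimensional resistance in series.} Let $W\cong\R^d$ be the space of functions that are constant on the cubes of a fixed grid, and let $c$ be a positive definite quadratic form on $W$. We claim that
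\begin{equation}\label{eq:series}
\min_{v\in H^1(\Omega),\,z\in W}\big\{\tfrac23b(v)+c(z)+\lambda\|v+z-f\|^2\big\}\in\Cl .
\end{equation}

Refine the grid to side $h$, and choose cubes $Q_1,\dots,Q_d$ of the new grid that shrink to distinct interior points as $h\to0$. In the intracellular phase, leave all faces open and prescribe the jumps of $z$. In the extracellular phase, close the four lateral faces of each $Q_r$, prescribe a jump $y_r$ on its top face, and prescribe zero jumps elsewhere.

Let $X_h\supset H^1(\Omega)$ be the space of extracellular functions with $y=0$. Let $\omega_h(y)$ be the function of zero mean and least energy with jumps $y$, and put $\gamma_h(y)=\frac23\int M_e[\nabla\omega_h(y)]$. The function $\omega_h(y)$ is orthogonal to $X_h$ in energy. The form $\gamma_h$ is positive definite, because all cubes are connected through faces with zero jump. We can therefore choose rational matrices $T_h$ with $\gamma_h(T_hz)\to c(z)$ for all $z$, and we set $y=T_hz$.

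After $z$ is rescaled by a common denominator, all shifts are integers. Lemma~\ref{lem:transformer} shows that $\Cl$ contains
\begin{equation}\label{eq:seriesh}
\min\Big\{\frac23\sum_\alpha\int M_\alpha[\nabla U_\alpha]+\gamma_h(T_hz)+\lambda\|U_i+z-U_e-\omega_h(T_hz)-f\|^2\Big\},
\end{equation}
where $U_i\in H^1(\Omega)$, $U_e\in X_h$ and $z\in W$.

Consider functions $U_h\in X_h+\omega_h(\R^d)$ with zero mean and bounded energy. Their restrictions to $\Omega\setminus\bigcup Q_r$ extend to $H^1(\Omega)$ with uniformly bounded gradients, by scaling. If $Q_r'$ is the cube below $Q_r$, then
\[
\|U_h\|_{L^2(Q_r)}\le C\|U_h\|_{L^2(Q_r')}+Ch .
\]
So a subsequence converges in $L^2$ to an element of $H^1(\Omega)$, and the gradients converge weakly. For bounded $z$, any such limit of $\omega_h(T_hz)$ is orthogonal in energy to $H^1(\Omega)$, and therefore vanishes.

Fixed $U_i,U_e\in H^1(\Omega)$ and $z$ now show that the upper limit of \eqref{eq:seriesh} is at most the minimum in \eqref{eq:series}. For the lower limit, normalize the minimizers by $\int U_e=0$. Their components $z$ are bounded because $c$ is definite, and the compactness just proved applies. This proves \eqref{eq:series}.

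\emph{Step 2: approximation.} Put $B'=\frac23B$. The operators $A$ and $B'$ vanish on constants, and all the energies are unchanged when a constant is added to $f$. So let $f\in L^2_0$. On this space $B'\ge c_0>0$, and for $0<\delta<1$ the operator $A_\delta=(1-\delta)A+\delta c_0$ satisfies $\delta c_0\le A_\delta\le B'$. Hence
\[
Z=A_\delta^{-1}-B'^{-1}
\]
is bounded and nonnegative. Extend it by zero on constants. Let $\Pi_m$ be the orthogonal projection onto the space $W$ of the grid of side $1/m$, and put $Z_m=\Pi_mZ\Pi_m+m^{-1}\Pi_m$.

With $c(z)=(Z_m^{-1}z,z)$, the minimum in \eqref{eq:series} is an infimal convolution of three quadratic forms. It equals
\[
\big((B'^{-1}+Z_m+\lambda^{-1})^{-1}f,f\big).
\]
Since $Z_m\to Z$ strongly, this tends to $((A_\delta^{-1}+\lambda^{-1})^{-1}f,f)=E_{A_\delta}(\lambda,f)$. Finally, $E_{A_\delta}\to E_A$ as $\delta\to0$, by the spectral theorem. Thus $E_A\in\Cl$.
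\end{proof}

\section{Rigidity above the threshold}\label{sec:rigid}

\begin{theorem}\label{thm:rigid}
Under the assumptions of Section~\ref{sec:model}, every attainable operator satisfies $0\le A\le B$. If $A\ge\theta B$ for some $\theta>\frac23$, then $A$ is attainable if and only if it is a Bidomain operator with $K_\alpha(x)\le M_\alpha$ almost everywhere, for $\alpha=i,e$.
\end{theorem}

The sequences of Lemma~\ref{lem:periodic}(ii) for the healthy tissue remain admissible after damage, and their energy does not increase. So $A\le B$, by \eqref{eq:jump} and \eqref{eq:liminf}. The ``if'' part is Lemma~\ref{lem:weaker}.

For the rest of this section, we fix a sparsely damaged sequence with limit $A\ge\theta B$, and a number $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\tfrac23+2\lambda<\theta .
\end{equation}
The form domain of $A$ is then $H^1(\Omega)$. The difficulty is that the two potentials might oscillate together, without any effect on their difference.

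\begin{definition}
A sequence $\zeta=(\zeta_i,\zeta_e)\in\Ve$, possibly vector valued, is \emph{silent} if it is bounded in $L^\infty$ and in energy, and $\bar\zeta_i-\bar\zeta_e\to0$ in $L^2(\Omega)$. We write $\bar\zeta=\bar\zeta_e$.
\end{definition}

A Lipschitz function of $x$ and of finitely many silent sequences is silent. We shall prove that silent sequences are compact, by testing them against waves of high frequency.

\subsection{Test directions and correctors}

For $t_i\in[0,1]$ and $t_e=1-t_i$, put $N=t_i^2M_i+t_e^2M_e$. The trace of $N^{-1}(t_iM_i-t_eM_e)$ is $-3$ at $t_i=0$ and $3$ at $t_i=1$. We fix $t_i\in(0,1)$ at which it vanishes. Let $\mathcal K$ be the set of the four vectors $k=3^{-1/2}N^{-1/2}(1,\pm1,\pm1)$. All the matrices are diagonal, so $N[k]=1$ and $t_iM_i[k]=t_eM_e[k]$. Consequently
\begin{equation}\label{eq:directions}
\frac1{M_i[k]}+\frac1{M_e[k]}=t_i+t_e=1,\qquad\frac14\sum_{k\in\mathcal K}N^{1/2}k\otimes N^{1/2}k=\frac13I .
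\end{equation}
This choice is what makes the threshold independent of the anisotropy ratios.

\begin{lemma}\label{lem:corrector}
Let $\zeta$ be a scalar silent sequence with $\bar\zeta\wto z$ and $\bar\zeta^2\wto q$. Along a subsequence, for each $k\in\mathcal K$ there are $g_k\in L^2(\Omega)$ and $\psi^k\in\Ve$, bounded in energy and tending uniformly to zero, such that
\[
\limsup_{\eps\to0}\sum_\alpha t_\alpha^2\int\phi\,|\zeta_\alpha\dd(k\cdot x)+\dd\psi^k_\alpha|^2\le(1+\lambda)\int_\Omega\phi\,g_k\quad\text{for all }0\le\phi\in C(\overline\Omega),
\]
and $\frac14\sum_kg_k=\frac23q+\frac13z^2$.
\end{lemma}

\begin{proof}
Extend $\bar\zeta$ and $z$ by zero to $\R^3$. By \eqref{eq:poincare}, boundedness and sparsity, $\bar\zeta(\cdot+\eps\ee_j)-\bar\zeta\to0$ in $L^2(\R^3)$. We can thus choose mollifiers $\varrho_r$, with $r\to0$ and $r/\eps\to\infty$ so slowly that $\tilde\zeta=\bar\zeta*\varrho_r$ satisfies $\tilde\zeta-\bar\zeta\to0$ in $L^2$.

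Let $p$ be the Newtonian potential that solves $\dive(N\nabla p)=(\bar\zeta-z)*\varrho_r$. By the Calder\'on--Zygmund inequality, $\nabla^2p$ is the mollification of a sequence bounded in $L^4(\R^3)$. The right-hand side tends weakly to zero, so $\nabla p\to0$ locally uniformly. The field
\[
\Xi_k=\tilde\zeta k-\nabla^2p\,Nk
\]
is bounded in $L^4$. Since $\eps/r\to0$, it satisfies $\eps\|\Xi_k\|_{L^\infty}+\eps\|\nabla\Xi_k\|_{L^2(\Omega)}\to0$.

By density, there are Lipschitz approximate correctors $\chi^\alpha=(\chi_1^\alpha,\chi_2^\alpha,\chi_3^\alpha)$ such that $\chi^\alpha\cdot\xi$ gives at most $(1+\lambda)M_\alpha[\xi]$ in \eqref{eq:cell}, for all $\xi$. Put
\[
\psi_\alpha^k=-Nk\cdot\nabla p+\eps\chi^\alpha(x/\eps)\cdot\Xi_k .
\]
Up to $o(1)$ in $L^2$, the field $\zeta_\alpha\dd(k\cdot x)+\dd\psi_\alpha^k$ equals $\sqrt{\sigma_\alpha}\,(\Xi_k+\sum_j\Xi_{k,j}\nabla\chi^\alpha_j)$ in the bulk and $\sqrt{G\eps}\,[\chi^i]\cdot\Xi_k$ on the open junctions. Replacing $\Xi_k$ by its means over the cubes causes an error of at most $C\eps\|\nabla\Xi_k\|_{L^2(\Omega)}$. The inequality follows, with $g_k$ a weak $L^2$ limit of $N[\Xi_k]$.

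With $H=N^{1/2}\nabla^2p\,N^{1/2}$, \eqref{eq:directions} gives
\[
\frac14\sum_kN[\Xi_k]=\frac13|\tilde\zeta I-H|^2=\frac13\big(3\tilde\zeta^2-2\tilde\zeta\tr H+|H|^2\big).
\]
Both $\tilde\zeta\tr H$ and $(\tr H)^2$ tend weakly to $q-z^2$. In coordinates where $N=I$,
\[
|H|^2-(\tr H)^2=\dive(\nabla^2p\,\nabla p-\Delta p\,\nabla p),
\]
which tends to zero in distributions. The weak limit of the sum is therefore $\frac13(2q+z^2)$.
\end{proof}

\subsection{Energy of high-frequency waves}

Let $\varphi\in C_c^\infty(\Omega)$ with $\|\varphi\|=1$, and write $\av g=\int\varphi^2g$. For $n\ge2$ put
\[
\kappa=n^3,\qquad\Lambda_n=\{n^3+jn:1\le j\le n\}.
\]
For $k\in\mathcal K$ and $\mu\in\Lambda_n$, fix a solution $u^\mu\in\Ve$ of
\begin{equation}\label{eq:wave}
D_\eps(u,\phi)+\lambda\kappa^2([u],[\phi])_\eps=\kappa^2(J_\eps f,[\phi])_\eps\qquad\forall\phi\in\Ve,
\end{equation}
with $f=\kappa^{-1}\varphi\cos(\mu k\cdot x)$. Testing with $u^\mu$ gives $D_\eps(u^\mu)\le1/\lambda$. As $\eps\to0$, $[u^\mu]\to V^\mu=\kappa^2(A+\lambda\kappa^2)^{-1}f\in H^1(\Omega)$.

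A \emph{wave} in the direction $k$ is a choice of two different frequencies $\mu,\mu'\in\Lambda_n$ for every $n$. For a wave we put $u=u^\mu-u^{\mu'}$ and $V=V^\mu-V^{\mu'}$. Then $u$ solves \eqref{eq:wave} with
\[
f=\varphi\,\omega(k\cdot x),\qquad\omega(s)=\kappa^{-1}(\cos\mu s-\cos\mu's).
\]
As $n\to\infty$, we have $\mu/\kappa\to1$, $\mu'/\kappa\to1$ and $|\mu-\mu'|\to\infty$. Hence $\kappa^2\omega^2$ and $\omega'^2$, as functions of $x$, tend to $1$ weakly$^*$ in $L^\infty$. The limit $\eps\to0$ is always taken before $n\to\infty$.

For a bounded weight $\rho=(\rho_i,\rho_e)\in\Ve$, define
\[
\mathcal E(\rho)=\sum_\alpha\int\rho_\alpha|\dd u_\alpha|^2+\lambda\kappa^2\int_\Omega\bar\rho_eV^2 .
\]
This functional is linear and monotone in $\rho$.

\begin{lemma}\label{lem:wave}
\begin{itemize}
\item[(a)] For every wave, $\mathcal E(1)$ tends to $c_n=\kappa^2(f,V)=a(V)+\lambda\kappa^2\|V\|^2$ as $\eps\to0$, and $\limsup_nc_n\le1/\theta$.
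\item[(b)] Let $\zeta$ be silent, with values in $\R$ or $\R^2$, and let $\bar\zeta\wto z$ and $|\bar\zeta|^2\wto q$. There is $k\in\mathcal K$ such that every wave in the direction $k$ satisfies
\begin{equation}\label{eq:key}
\av q^2\le\Big(\big(\tfrac23+2\lambda\big)\av q+\tfrac13\av{|z|^2}\Big)\limsup_{n\to\infty}\,\limsup_{\eps\to0}\,\mathcal E(|\zeta|^2).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows by testing \eqref{eq:wave} with $u$. Let $V=U_i-U_e$ be the optimal decomposition for $b$, with $\int U_e=0$. Then $b(V)\le c_n/\theta$ and $\|U_\alpha\|_{H^1}^2\le Cc_n$.

The function $\Theta=\kappa(\mu^{-1}\sin\mu s-\mu'^{-1}\sin\mu's)$ is a primitive of $\kappa^2\omega$. At $s=k\cdot x$ it satisfies $\Theta\wto0$ and $\Theta^2\wto1$. Integration by parts gives
\[
\kappa^2(f,U_\alpha)=-\int_\Omega\Theta\,\frac{M_\alpha k}{M_\alpha[k]}\cdot(\varphi\nabla U_\alpha+U_\alpha\nabla\varphi).
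\]
By Rellich's theorem, the term with $\nabla\varphi$ is $o(1)\|U_\alpha\|_{H^1}$. The Cauchy--Schwarz inequality and \eqref{eq:directions} now yield
\[
c_n\le\|\varphi\Theta\|\,b(V)^{1/2}+o(1)\,c_n^{1/2}\le(\theta^{-1/2}+o(1))\,c_n^{1/2}.
\]

(b) Apply Lemma~\ref{lem:corrector} to each component of $\zeta$. Collect the correctors in a vector $\psi^k$, and let $g_k$ be the sum over the components. Choose $k$ with $\av{g_k}\le\frac23\av q+\frac13\av{|z|^2}$. We test \eqref{eq:wave} with
\[
\phi_i=t_i\,\zeta_i\cdot(\zeta_if+\varphi\omega'\psi^k_i),\qquad\phi_e=-t_e\,\zeta_e\cdot(\zeta_ef+\varphi\omega'\psi^k_e).
\]
By \eqref{eq:jump}, $\|[\phi]-J_\eps(|\bar\zeta|^2f)\|_\eps\to0$. By \eqref{eq:leibniz},
\[
\dd\phi_\alpha=\pm t_\alpha\varphi\omega'\,\zeta_\alpha\cdot\big(\zeta_\alpha\dd(k\cdot x)+\dd\psi_\alpha^k\big)+r_\alpha .
\]
Each term of $r_\alpha$ contains an undifferentiated factor $\omega$ or $\psi^k_\alpha$. Hence the $L^2$ norm of $r_\alpha$ is at most $C/\kappa+o(1)$ as $\eps\to0$, with $C$ independent of $n$.

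We apply the Cauchy--Schwarz inequality to the left-hand side of \eqref{eq:wave}, attaching one factor $\zeta$ to $u$. On a junction, the square of the mean of two traces is at most the mean of their squares. We obtain
\[
\kappa^2\int qf^2\le\Big(\limsup_{\eps\to0}\mathcal E(|\zeta|^2)\Big)^{1/2}\Big((1+\lambda)\int\varphi^2\omega'^2g_k+\lambda\kappa^2\int qf^2\Big)^{1/2}+\frac C\kappa .
\]
Letting $n\to\infty$ and using $\av{g_k}\le\av q$ gives \eqref{eq:key}.
\end{proof}

\subsection{Compactness of silent sequences}\label{sec:compact}

To exploit \eqref{eq:key}, we must know how the energy of a wave is shared among the parts into which the tissue may be split. This is not automatic, since the transformers of Section~\ref{sec:universal} can carry power from one part to another. We first find a dominant part on which the potentials do not oscillate. We then show that this part dissipates at least its own share of the power.

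\begin{lemma}\label{lem:compact}
If $\zeta^0$ is a scalar silent sequence, then $\bar\zeta^0$ is relatively compact in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Write $\cis s=(\cos s,\sin s)$. Let $\varphi$ range over a countable set of test functions that is dense in the unit sphere of $L^2(\Omega)$. For each of the countably many indices $\iota=(\varphi,k,n,\mu,\eta)$ with $1/\eta\in\mathbb N$, the sequence
\[
\zeta^\iota=\big(\cis((u_i^\mu-V^\mu)/\eta),\ \cis(u_e^\mu/\eta)\big)
\]
is silent. Its average differs from $\cis(\bar u_e^\mu/\eta)$ by $o(1)$ in $L^2$.

The functions $\bar\zeta^0$ and $\cis(\bar u^\mu_e/\eta)$ are the coordinates of a map from $\Omega$ to a compact metrizable space $\mathcal Y$, the product of an interval and countably many circles. From any subsequence we can extract a further one along which these maps generate a Young measure $(\nu_x)$ \cite{valadier}. This means that their composition with a bounded Carath\'eodory function $\Psi(x,y)$ converges weakly to $\int\Psi(x,y)\,d\nu_x(y)$. It suffices to show that $\nu_x$ is a Dirac mass for almost every $x$.

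\emph{Step 1: a dominant atom.} Let $\Phi$ be a Lipschitz function of finitely many coordinates. Apply \eqref{eq:key} to the silent sequence $\zeta=\cis\Phi(\zeta^0,(\zeta^\iota))$, for which $|\zeta|=1$. By Lemma~\ref{lem:wave}(a),
\[
\av{|z|^2}\ge\gamma^2:=3\big(\theta-\tfrac23-2\lambda\big)>0
\]
for every $\varphi$. Thus $|\int\cis\Phi\,d\nu_x|\ge\gamma$ almost everywhere. By separability of $C(\mathcal Y)$, outside a single null set this holds for all continuous $\Phi$, and hence for all Borel $\Phi$.

Let $m(x)$ be the largest mass of a point under $\nu_x$. There are finite Borel partitions of $\mathcal Y$ whose largest mass $m'$ is arbitrarily close to $m(x)$. Plane vectors with lengths equal to these masses can be oriented so that their sum has length $\max\{2m'-1,0\}$. Therefore
\begin{equation}\label{eq:atom}
m(x)\ge\frac{1+\gamma}2>\frac12 .
\end{equation}
The point $y^*(x)$ that carries this mass is unique, and depends measurably on $x$.

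\emph{Step 2: for fixed $\eta$, the coordinates $y^*_\iota$ form a relatively compact set in $L^1(\Omega)$.} Let $\Phi$ be Lipschitz on the circle. The pair $(0,-\Phi(\zeta_e^\iota))$ has energy at most $C_\Phi/(\lambda\eta^2)$, and its jump converges weakly to $\int\Phi(y_\iota)\,d\nu_x$. By \eqref{eq:liminf} and $A\ge\theta B$, these functions of $x$ are bounded in $H^1(\Omega)$, uniformly in $\iota$.

Use Rellich's theorem for a countable dense set of $\Phi$. Any sequence of indices then has a subsequence along which the corresponding marginals of $\nu_x$ converge weakly, for almost every $x$. By \eqref{eq:atom}, the limit measure gives mass greater than $\frac12$ to each cluster point of $y^*_\iota(x)$. There is only one such point, so $y_\iota^*$ converges almost everywhere.

\emph{Step 3: a weight for the atom.} Suppose that $m<1$ on a set of positive measure. Choose $m_0\in(\frac12,1)$ in the essential range of $m$, and put $s_0=m_0(1-m_0)$. Given $\delta>0$, choose $\varphi$ in the countable set with $\av{|m-m_0|^2}\le\delta^2$. By density, there is a Lipschitz function $\Psi$ of $x$ and of finitely many coordinates, with values in $[0,1]$, such that
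\begin{equation}\label{eq:weight}
\int_\Omega\varphi^2\int_{\mathcal Y}|\Psi(x,y)-1_{\{y=y^*(x)\}}|^2\,d\nu_x\,dx\le\delta^2 .
\end{equation}
Let $\rho=\Psi(x,\zeta^0,(\zeta^\iota))$ be the associated silent sequence, and put $\zeta=\rho-m_0$. For this $\zeta$,
\begin{equation}\label{eq:moments}
\av q=s_0+O(\delta),\qquad\av{z^2}\le4\delta^2 .
\end{equation}

Let $k$ be the direction given by Lemma~\ref{lem:wave}(b), and fix $\eta$. The set $\Lambda_n$ has $n$ elements. By Step 2 and the pigeonhole principle, we can choose a wave whose indices $\iota=(\varphi,k,n,\mu,\eta)$ and $\iota'=(\varphi,k,n,\mu',\eta)$ satisfy
\begin{equation}\label{eq:pigeon}
\|y^*_\iota-y^*_{\iota'}\|_{L^1(\Omega)}\to0\qquad(n\to\infty).
\end{equation}

\emph{Step 4: power balance.} Test \eqref{eq:wave}, for this wave, with $\phi_\alpha=\eta\rho_\alpha\sin(u_\alpha/\eta)$. By \eqref{eq:leibniz},
\[
D_\eps(u,\phi)\le\sum_\alpha\int\rho_\alpha|\dd u_\alpha|^2+C_\rho\eta,
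\]
where $C_\rho$ is independent of $\eps$, $n$ and $\eta$. By \eqref{eq:jump}, and since $\bar u_i-\bar u_e\to V$,
\[
\|[\phi]-J_\eps(\bar\rho\,\vartheta V)\|_\eps\to0,\qquad\vartheta=\int_0^1\cos\frac{\bar u_e+sV}\eta\,ds\in[-1,1].
\]
As $\bar\rho\,\vartheta V^2\le\bar\rho V^2$, we conclude that
\begin{equation}\label{eq:balance}
\liminf_{\eps\to0}\mathcal E(\rho)+C_\rho\eta\ge\kappa^2\int_\Omega fVh_n,
\end{equation}
where $h_n$ is the weak limit of $\bar\rho\,\vartheta$.

To compute it, note that $\vartheta$ is a Carath\'eodory function $\vartheta_n(x,y)$ of the coordinates $y_\iota,y_{\iota'}$, and that
\[
1-\vartheta_n(x,y)\le|y_\iota-y_{\iota'}|+|V(x)|/\eta .
\]
Thus $h_n=\int\Psi\vartheta_n\,d\nu_x$. Since $\|\kappa V\|^2\le c_n/\lambda$ is bounded, \eqref{eq:pigeon} shows that $\vartheta_n(x,y^*(x))\to1$ in measure. With \eqref{eq:weight} and the choice of $\varphi$, this gives
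\[
\limsup_{n\to\infty}\|\varphi(h_n-m_0)\|\le2\delta .
\]
Also $|\kappa f|\le2|\varphi|$. Hence \eqref{eq:balance} implies
\begin{equation}\label{eq:share}
\liminf_{\eps\to0}\mathcal E(\rho)\ge m_0c_n-C_0\delta-C_\rho\eta-o(1)\qquad(n\to\infty),
\end{equation}
with $C_0=4(\lambda\theta)^{-1/2}$.

\emph{Step 5: conclusion.} Since $0\le\rho\le1$, we have $\zeta^2\le m_0^2-(2m_0-1)\rho$, where $0<2m_0-1<1$. By \eqref{eq:share} and Lemma~\ref{lem:wave}(a),
\[
\limsup_{n\to\infty}\,\limsup_{\eps\to0}\,\mathcal E(\zeta^2)\le\frac{s_0}\theta+C_0\delta+C_\rho\eta .
\]
Insert this bound and \eqref{eq:moments} in \eqref{eq:key}. Let first $\eta\to0$, and then $\delta\to0$. The result is
\[
s_0^2\le\big(\tfrac23+2\lambda\big)\frac{s_0^2}\theta,
\]
which contradicts \eqref{eq:lambda}. So $m=1$ almost everywhere.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[End of the proof of Theorem~\ref{thm:rigid}]
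Along a subsequence, the functionals $U\mapsto\inf\{D_\eps^\alpha(u):\bar u=U\}$ $\Gamma$-converge in $L^2(\Omega)$ to quadratic forms $F_\alpha$ \cite{dalmaso}. By \eqref{eq:jump}, \eqref{eq:liminf} and Lemma~\ref{lem:periodic}(ii),
\begin{equation}\label{eq:F}
a(U_i-U_e)\le F_i(U_i)+F_e(U_e),\qquad\theta\,b(U)\le F_\alpha(U)\le\int M_\alpha[\nabla U].
\end{equation}
In particular, $F_\alpha$ has domain $H^1(\Omega)$ and is continuous there.

We represent $F_\alpha$ by Tartar's method of oscillating test functions \cite{tartar}. A sequence $u_\eps$ of bounded energy with $\bar u_\eps\to U$ is a recovery sequence if and only if
\begin{equation}\label{eq:recovery}
D^\alpha_\eps(u_\eps,\phi_\eps)\to0\quad\text{whenever }\bar\phi_\eps\to0\text{ and }D_\eps^\alpha(\phi_\eps)\text{ is bounded}.
\end{equation}
This is seen by expanding $D_\eps^\alpha(u_\eps+t\phi_\eps)$. Let $X_j$ be recovery sequences for the coordinates $x_j$. For $U\in C^\infty(\overline\Omega)$, put $u_\eps=U+\sum_j\partial_jU\,(X_j-x_j)$. By \eqref{eq:leibniz}, $\dd u_\eps=\sum_j\partial_jU\,\dd X_j+o(1)$ in $L^2$. For $\phi_\eps$ as in \eqref{eq:recovery},
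\[
D^\alpha_\eps(u_\eps,\phi_\eps)=\sum_jD_\eps^\alpha(X_j,\phi_\eps\partial_jU)+o(1)\to0 .
\]
So $u_\eps$ is a recovery sequence. Taking $\phi_\eps=u_\eps-U$ gives
\[
F_\alpha(U)=\lim D_\eps^\alpha(u_\eps,U)=\int_\Omega K_\alpha[\nabla U],
\]
where $K_\alpha$ is the symmetric part of a weak $L^2$ limit of the matrices $(\sigma_\alpha\partial_lX_j)$, extended by zero outside phase $\alpha$. Inserting $U=s^{-1}\varphi\cos(s\,\xi\cdot x)$ in \eqref{eq:F} and letting $s\to\infty$ shows that $cI\le K_\alpha\le M_\alpha$ almost everywhere, for some $c>0$. The representation extends to $H^1(\Omega)$ by continuity. If $\tilde b$ is the Bidomain form with these tensors, \eqref{eq:F} gives $a\le\tilde b$.

For the reverse inequality, let $v$ be in the domain of the operator $A$, and let $u^\eps$ be minimizers for $E_\eps(1,v+Av)$. Then $[u^\eps]\to v$ and $D_\eps(u^\eps)\to a(v)$. Subtract a common constant from both potentials, so that $\bar u_e^\eps$ has median zero.

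Let $T_L$ be the truncation at height $L\in\mathbb N$. The sequence $(T_L(u_i^\eps-v),T_Lu_e^\eps)$ is silent. By Lemma~\ref{lem:compact}, along a subsequence $T_L\bar u_e^\eps$ converges in $L^2$ for every $L$. The limits have median zero, and $F_e$ is at most $a(v)$ on them, so they are bounded in $H^1(\Omega)$. They are therefore the truncations of one function $U_e\in H^1(\Omega)$. Thus $\bar u_e^\eps\to U_e$ and $\bar u_i^\eps\to U_i=U_e+v$ in measure. Truncation does not increase the energy, so
\[
F_i(T_LU_i)+F_e(T_LU_e)\le a(v).
\]
Letting $L\to\infty$ gives $\tilde b(v)\le a(v)$. The domain of $A$ is dense in its form domain $H^1(\Omega)$, on which both forms are continuous. Hence $a=\tilde b$.
\end{proof}

\section{Sharpness and examples}\label{sec:examples}

\begin{corollary}\label{cor:sharp}
For every $\theta<\frac23$, there is an attainable operator $A\ge\theta B$ that is not a Bidomain operator. For every $\theta>\frac23$, there is a self-adjoint operator $0\le A\le\theta B$ that is not attainable.
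\end{corollary}

\begin{proof}
Let $\phi\in H^1(\Omega)\cap L^2_0$ be unbounded near an interior point. For $\beta,t>0$, let $A$ vanish on constants and have the inverse $(\beta B)^{-1}+t\,\phi\otimes\phi$ on $L_0^2$. Since $(g,\phi)^2\le b(\phi)(B^{-1}g,g)$,
\[
\big(\beta^{-1}+t\,b(\phi)\big)^{-1}B\le A\le\beta B .
\]
In three dimensions, the inverse of any Bidomain operator maps $L^2_0$ into locally bounded functions, by the local boundedness of weak solutions \cite[Theorem 8.17]{gt}. But $A^{-1}\phi$ is not locally bounded, so $A$ is not a Bidomain operator.

For the first claim, take $\beta=\frac23$ and $t$ small, and apply Theorem~\ref{thm:universal}. For the second, take $\beta=\theta$ and $t$ small, and apply Theorem~\ref{thm:rigid}.
\end{proof}

\paragraph{Fractional diffusion.} Let $-\Delta$ be the Neumann Laplacian and $0<s<1$. For small $c>0$ we have $c(-\Delta)^s\le\frac23B$. With such a coefficient and a globally Lipschitz ionic model, the space-fractional equation of the type proposed in \cite{bueno} is therefore an exact limit of cell-by-cell models.

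\paragraph{Arbitrary dispersion relations.} The functions $\prod_j\cos(\pi k_jx_j)$, $k\in\mathbb N_0^3\setminus\{0\}$, are eigenfunctions of $B$, with eigenvalues
\[
b_k=\pi^2\,\frac{M_i[k]\,M_e[k]}{M_i[k]+M_e[k]} .
\]
By Theorem~\ref{thm:universal}, sparse damage can replace them by any numbers $a_k\in[0,\frac23b_k]$, chosen independently for each mode. For instance, diffusion can be switched off on any prescribed set of modes and kept on all the others.

\section{Conclusions}

For a three-dimensional periodic tissue of mirror-symmetric cells with sparse damage, we have located the loss of conduction at which the Bidomain form of the macroscopic equation stops being guaranteed. A macroscopic limit that retains a fraction $\theta>\frac23$ of the healthy operator is a Bidomain operator, whatever the pattern of the damage. At or below $\frac23$, every nonnegative self-adjoint operator occurs. In that range no smaller class of equations covers all patterns of damage, which gives a precise form to the motivation for cell-by-cell solvers such as \cite{huynh}.

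The results have definite limits. Theorem~\ref{thm:rigid} assumes that a limit of the form \eqref{eq:macro} exists. The patterns in Theorem~\ref{thm:universal} are designed, and use closed junctions and septa together. We claim neither that they are typical of diseased tissue nor a rate of convergence for them. Operators that lie neither below $\frac23B$ nor above some $\theta B$ with $\theta>\frac23$ are not fully classified. Their description, damage of positive density, and damage confined to the gap junctions remain open.

\end{document}
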